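# EDGE CONTINUATION IN FRAMELET-BASED IMAGE INPAINTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The framelet-based inpainting algorithm of Cai, Chan and Shen converges, but what does its limit look like inside a large hole? We study this for a noise-free straight step edge crossing a convex hole of size $D$ pixels. Suppose that a nondegenerate undecimated filter bank has a first-order filter directed along an edge of rational slope, that the threshold level is $c\le 1/D$, and that the low-pass channel is not thresholded. If some high-pass step response changes sign, the blur width has exact order $D^{1/m}+cD^2$, where $m$ is read off from the vanishing moments. Otherwise the limiting $\ell_1$ model $c=0$ recovers the edge exactly. For tensor product B-spline framelets of order at least two, a square hole and $c=o(D^{-3/2})$, a horizontal edge becomes an explicit linear ramp of width proportional to $\sqrt D$. Thresholding the low-pass channel shifts and widens this ramp, and beyond an explicit critical value it turns the hole black. Without low-pass thresholding, these framelets blur oblique edges over a width of order $D$ when $c\le D^{-2}$, and an orthogonal change of their high-pass masks makes the recovery of horizontal and vertical edges exact at $c=0$.

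**Key words.** Tight frame, inpainting, edge continuation, vanishing moments, exact recovery

## 1. Introduction.

A basic task in inpainting is to join the two visible parts of an edge that has been cut by a hole. The algorithm of Cai, Chan and Shen [1] does this by repeated thresholding of undecimated framelet coefficients. Its authors explain that thresholding lets information permeate into the hole, and they observe that horizontal and vertical edges are well preserved under thin masks. The filters have a fixed length, however. It is natural to ask how sharp the edge remains when the hole is much longer than every filter, and which property of the filters decides this.

We use the following model. Images are real arrays on $\mathbb Z^2$. Fix a unit vector $n$ and a bounded convex set $K\subset\mathbb R^2$ with the origin in its interior. The true image and the hole are

$$g(k)=\begin{cases}1,&k\cdot n>0,\\0,&k\cdot n\le0,\end{cases}\qquad G=\mathbb Z^2\cap DK. \tag{1.1}$$

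Let $\mathcal A$ be the analysis operator of an undecimated tight frame, $\mathcal T_\lambda$ soft-thresholding, and $\mathcal P_G$ multiplication by the indicator of $G$. The algorithm is

$$f_{\nu+1}=(\mathcal I-\mathcal P_G)g+\mathcal P_G\mathcal A^*\mathcal T_\lambda(\mathcal Af_\nu). \tag{1.2}$$

The threshold in channel $i$ is $\lambda_i=c\,\omega_i$, where $\omega_i$ is a weight and $c$ is the threshold level. The value $c=0$ will stand for the limiting problem, which is weighted $\ell_1$ minimization of the coefficients. We measure a limit $f^\star$ by its *blur width*

$$\operatorname{bl}(f^\star)=D^{-1}\|f^\star-g\|_1 .$$

Existing error analyses of frame-based inpainting concern other regimes. The bounds in [2, 4] assume randomly located known pixels. In [7, 10], a line singularity is recovered scale by scale when the gap is short compared with the analyzing wavelets or shearlets. Failure for longer gaps is proved in [10] only for one-step thresholding, and the lack of tools for $\ell_1$ minimization is pointed out there. The $\Gamma$-convergence theory of [3] relates framelet models to differential operators, but does not give the width of a restored edge. Outside frame theory, error bounds for variational inpainting are given in [5], the blur of shell-based averaging schemes is analyzed in [9], and blur across large gaps is observed numerically for second-order total variation in [13].

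In this paper we obtain matching upper and lower bounds for holes much longer than the filters. They hold for every limit of (1.2), whatever the initial guess. The low-pass channel is thresholded only in item 2.

1. For a nondegenerate bank with a first-order filter directed along an edge of rational slope, and $c\le1/D$, there are two cases. If some high-pass response to the edge changes sign, then $\operatorname{bl}(f^\star)\asymp D^{1/m}+cD^2$. Here $m$ is the smallest number of vanishing moments across the edge that exceeds one. Otherwise recovery is exact at $c=0$ (Theorem 3.4).
2. For B-spline framelets of order at least two with level-dependent weights, a square hole and $c=o(D^{-3/2})$, a horizontal edge becomes a linear ramp of width
$$2\sqrt{\frac{\beta D}{\alpha(1-\gamma^2)}}$$
when $\gamma<1$. The constants $\alpha,\beta$ are explicit, and $\gamma$ is the limit of $\omega_0D/(2\alpha)$, where $\omega_0$ is the low-pass weight. When $\gamma>1$ the hole is filled with black (Theorem 4.4).
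3. For the tensor product B-spline framelets and $c\le D^{-2}$, every oblique edge has blur width of order $D$ (Theorem 5.3).
4. After an explicit orthogonal change of the high-pass spline masks, horizontal and vertical edges have blur width of order $cD^2$ for $c\le1/D$, and are recovered exactly at $c=0$ (Corollary 6.1).

The rest of the paper is arranged as follows. Section 2 describes the filter banks and the functional minimized by (1.2). Sections 3, 4 and 5 prove the first three results. Section 6 discusses the choice of masks, and Section 7 concludes.

## 2. Framelets and the Functional.

In this section we fix the notation and rewrite the functional in a form suited to edges.

We write $k=(x,y)$, $\nabla_jf(k)=f(k)-f(k-e_j)$ and $|\nabla f|=|\nabla_1f|+|\nabla_2f|$. In one variable, $\nabla$ is the filter $[1,-1]$. The positive and negative parts of $t$ are $t_\pm\ge0$. The letters $C$ and $\kappa$ denote positive constants that may depend on the bank, the weights, $K$ and $n$, but not on $D$, $c$ or the minimizer. The same applies to the constants in $\asymp$ and to the phrase "for large $D$".

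### 2.1. Filter Banks.

We take $\mathcal Af=(a_i*f)_{i=0}^N$, where the $a_i$ are real filters supported in $|k|\le R$, with $R\ge1$. With $\hat a(\xi)=\sum_ka(k)e^{-\mathrm ik\cdot\xi}$, we assume

$$\sum_{i=0}^N|\hat a_i|^2=1,\qquad \hat a_0(0)=1,\qquad 1-|\hat a_0(\xi)|^2\ge\kappa|\xi|^2\quad\text{on }[-\pi,\pi]^2. \tag{2.1}$$

The last condition is what we call *nondegeneracy*. Each high-pass filter $a_i$, $i\ge1$, sums to zero. Its *moment vector* is $\mu_i=-\sum_kk\,a_i(k)$, so that $a_i*f=\mu_i\cdot\operatorname{grad}f$ for affine $f$. By (2.1), $\sum_i(\mu_i\cdot\xi)^2\ge\kappa|\xi|^2$. Hence the $\mu_i$ span $\mathbb R^2$.

### 2.2. Spline Framelets.

The B-spline masks of order $p$ from [14] are supported on $\{0,\dots,p\}$ and given by

$$\hat h_j=\binom pj^{1/2}\Big(\frac{1+z}2\Big)^{p-j}\Big(\frac{1-z}2\Big)^j,\qquad z=e^{-\mathrm i\xi},\quad 0\le j\le p. \tag{2.2}$$

Up to shifts and signs, $p=2$ and $p=4$ give the two systems used in [1]. For $1\le\ell\le L$ put

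$$\hat b_{\ell,j}(\xi)=\hat h_j(2^{\ell-1}\xi)\prod_{l=1}^{\ell-1}\hat h_0(2^{l-1}\xi).$$

The *spline bank* consists of $a_0=b_{L,0}\otimes b_{L,0}$ and the filters $b_{\ell,i}\otimes b_{\ell,j}$ with $(i,j)\ne(0,0)$. The first factor acts in $x$. This bank satisfies (2.1), and by (2.2),

$$b_{\ell,j}=\nabla^jq_{\ell,j},\qquad q_{\ell,j}\ge0,\qquad\sum q_{\ell,j}=\binom pj^{1/2}2^{(\ell-2)j}. \tag{2.3}$$

We shall also use a second set of masks. Write $\pi_j=h_0(j)$ and $\Pi_j=\pi_0+\dots+\pi_j$. Put $\tilde h_0=h_0$ and

$$\tilde h_j=\Big(\frac{\pi_j}{\Pi_{j-1}\Pi_j}\Big)^{1/2}[\pi_0,\dots,\pi_{j-1},-\Pi_{j-1},0,\dots,0],\qquad1\le j\le p. \tag{2.4}$$

These are the classical Helmert contrasts [11]. For $p=2$ they are

$$\tilde h_1=\tfrac1{\sqrt6}[1,-1,0],\qquad\tilde h_2=\tfrac1{4\sqrt3}[1,2,-3].$$

**Lemma 2.1.** *The masks $\tilde h_1,\dots,\tilde h_p$ are obtained from $h_1,\dots,h_p$ by an orthogonal matrix. In particular they satisfy the unitary extension principle with the same refinement mask. Their partial sums are nonnegative.*

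*Proof.* The binomial theorem and (2.2) give $\sum_j\hat h_j(\xi)\hat h_j(\xi')=((1+zz')/2)^p$. Thus $\sum_jh_j(k)h_j(l)=\pi_k\delta_{kl}$, and the square matrix $(h_j(k)/\sqrt{\pi_k})$ is orthogonal. So $h_1,\dots,h_p$ is an orthonormal basis of the zero-sum sequences on $\{0,\dots,p\}$ for the inner product $\sum_kh(k)h'(k)/\pi_k$.

Each $\tilde h_j$, $j\ge1$, has sum zero and squared norm $(\pi_j+\Pi_{j-1})/\Pi_j=1$. For $1\le i<j$, the mask $\tilde h_j$ is proportional to $h_0$ on the support of $\tilde h_i$, so the two are orthogonal. Hence (2.4) is another orthonormal basis of the same space. An orthogonal change of high-pass masks preserves the identities of the unitary extension principle. The last claim is visible from (2.4). □

We call the bank built in the same way from the $\tilde h_j$ the *rotated spline bank*.

### 2.3. The Functional.

The weights $\omega_1,\dots,\omega_N$ are fixed and positive. We take $\omega_0=0$, except in Section 4, where $\omega_0\ge0$ is bounded and may depend on $D$. An image is *feasible* if it equals $g$ outside $G$. Let $S$ be the set of pixels within distance $R$ of $DK$, and define

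$$F_c(f)=\sum_{k\in S}\sum_{i=0}^N\rho_i\big((a_i*f)(k)\big),$$

$$\rho_i(t)=\min_s\Big\{\omega_i|s|+\frac{(t-s)^2}{2c}\Big\}=\max_{|\sigma|\le\omega_i}\Big\{\sigma t-\frac{c\sigma^2}2\Big\}. \tag{2.5}$$

For $c=0$ we set $\rho_i(t)=\omega_i|t|$. Coefficients outside $S$ are the same for all feasible images.

For $c>0$, (1.2) is a unit gradient step, in the pixels of $G$, for the convex function $cF_c$, whose gradient is 1-Lipschitz. As in [1, Section 4], it converges to a feasible minimizer of $F_c$ whenever one exists [6]. The iteration is the same on a finite image that contains the hole with a sufficient margin.

From now on, $f^\star$ is any feasible minimizer of $F_c$, and $u=f^\star-g$. Since $\omega_i|t|-c\omega_i^2/2\le\rho_i(t)\le\omega_i|t|$,

$$F_0(f^\star)\le F_0(f)+CcD^2\qquad\text{for all feasible }f. \tag{2.6}$$

For spline banks, part (a) of the next lemma is also found in [2, Lemma 2.6].

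**Lemma 2.2.** *(a) Every finitely supported $v$ satisfies $\|\nabla v\|_1\le C\sum_{i\ge1}\|a_i*v\|_1$. In particular minimizers exist.*

*(b) If $cD\le1$, then $F_0(f^\star)\le CD$, $\|\nabla u\|_1\le CD$ and $\|u\|_1\le CD^2$.*

*Proof.* Write $\hat a_i=\sum_{j=1}^2P_{ij}(\xi)(1-e^{-\mathrm i\xi_j})$, with trigonometric polynomials satisfying $P_{ij}(0)=\mu_i\cdot e_j$. This matrix has rank two at $0$. So near $0$, each $1-e^{-\mathrm i\xi_j}$ is a combination of the high-pass $\hat a_i$ with smooth coefficients. The same holds near any other point of the torus, where some high-pass $\hat a_i$ is nonzero. A partition of unity gives a global representation. Smooth periodic functions have summable Fourier coefficients, and (a) follows.

For (b), apply (2.6) to the feasible image that vanishes on $G$. Only $O(D)$ of its coefficients in $S$ are nonzero, so $F_0(f^\star)\le CD$. Since $\sum_S|a_i*g|\le CD$ for $i\ge1$, part (a) gives $\|\nabla u\|_1\le CD$. Finally, $\|u\|_1\le CD\|\nabla_1u\|_1$ by summation along rows. □

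We now subtract a linear term that is constant on feasible images, as in the classical method of calibrations. For $i\ge1$ let $s_i=\operatorname{sgn}(\mu_i\cdot n)\in\{-1,0,1\}$, and put

$$E_i(t)=\omega_i(|t|-s_it),\qquad E(f)=\sum_{i\ge1}E_i(a_i*f),\qquad X(f)=\sum_{k\in S}E(f)(k).$$

Each $E_i$ is nonnegative, Lipschitz, subadditive and positively homogeneous. We call $X(f)$ the *excess*. For feasible $f$ and $i\ge1$ we have $\sum_Sa_i*(f-g)=0$. Therefore

$$F_0(f)=B+X(f)+\omega_0\sum_S|a_0*f|,\qquad B=\sum_{i\ge1}\omega_is_i\sum_Sa_i*g. \tag{2.7}$$

When $\omega_0=0$, (2.6) becomes

$$X(f^\star)\le X(f)+CcD^2\qquad\text{for all feasible }f. \tag{2.8}$$

## 3. Edges in Guided Directions.

In this section we find the order of the blur width for a general bank satisfying (2.1). We assume $0\le c\le1/D$ throughout.

We call the edge *guided* if it is parallel to a nonzero integer vector $\tau$ and some $\mu_i$ is a nonzero multiple of $\tau$. Such an $a_i$ is a *guiding filter*. Let $m_i$ be the order of the zero of $t\mapsto\hat a_i(tn)$ at $t=0$, with $m_i=\infty$ if this function vanishes identically. Thus $m_i=1$ exactly when $s_i\ne0$. Put

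$$m=\min\{m_i:\ i\ge1,\ m_i\ge2\}\in\{2,3,\dots,\infty\},\qquad D^{1/\infty}=1 .$$

A unimodular change of coordinates in $\mathbb Z^2$ preserves (2.1), convexity, $\ell_1$ norms and the numbers $m_i$. We may therefore assume that $n=e_2$. Then $g(x,y)=H(y)$, where $H$ is the indicator of $y>0$.

Let $\bar a_i(y)=\sum_xa_i(x,y)$, regarded also as a filter supported on the $y$-axis. It has $m_i$ vanishing moments, and

$$a_i*g=\bar a_i*H,\qquad\sum_y(\bar a_i*H)(y)=\mu_i\cdot e_2. \tag{3.1}$$

Since the origin is interior to $K$, the boundary of $K$ is a Lipschitz graph over the $y$-axis near each of its two crossings with the $x$-axis. In particular, at most $C(1+t)$ pixels with $|y|\le t$ lie within distance $R$ of $\partial(DK)$.

### 3.1. Upper Bound.

We first construct an image with small excess, and then show that the excess controls the error.

**Lemma 3.1.** *Let $w=w_0D^{1/m}$, where $w_0$ is a large constant. Let $f_w$ equal $V(y/w)$ on $G$ and $g$ elsewhere, with $V(t)=1/(1+e^{-t})$. Then $X(f_w)\le CD^{1/m}$.*

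*Proof.* We have $V'(t)\asymp e^{-|t|}$ and $|V^{(j)}|\le C_jV'$ for $j\ge1$. Consider a pixel of $S$ at distance more than $R$ from $\partial(DK)$. If $m_i=1$, Taylor's formula gives

$$a_i*f_w=w^{-1}V'(y/w)\big(\mu_i\cdot e_2+O(1/w)\big).$$

This has sign $s_i$ for large $w_0$, so it contributes no excess. For the other filters, $a_i*f_w=O(w^{-m}e^{-|y|/w})$, and it is zero if $m=\infty$. These pixels therefore contribute at most $CDw^{1-m}\le Cw$ for finite $m$, and nothing for $m=\infty$.

At every other pixel of $S$, $E(f_w)\le Ce^{-|y|/w}$. By the count above, these pixels contribute at most $Cw$. □

**Lemma 3.2.** *If the edge is guided, then $\operatorname{bl}(f^\star)\le C\big(D^{1/m}+X(f^\star)\big)$.*

*Proof.* Let $a$ be a guiding filter. Its sign $s_i$ is zero, so $\sum_S|a*f^\star|\le CX(f^\star)$. Let $T$ be the indicator of the columns that meet $G$ in the row $y=0$. The array $a*g$ is bounded and supported in $|y|\le R$. In this strip, $T$ differs from the indicator of $S$ at $O(1)$ pixels. Hence

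$$\|a*u+T\cdot(a*g)\|_1\le C(X(f^\star)+1).$$

By (3.1), $T\cdot(a*g)=\bar a*(Tg)$, and so

$$(a-\bar a)*u=\big[a*u+T\cdot(a*g)\big]-\bar a*(u+Tg). \tag{3.2}$$

Lemma 2.2 gives $\|\nabla_2(u+Tg)\|_1\le CD$. Also $\bar a=\nabla_2^mq$ for a finite filter $q$ if $m<\infty$, while $\bar a=0$ if $m=\infty$.

The symbol of $a-\bar a$ is $(1-e^{-\mathrm i\xi_1})P(\xi)$, where $P$ is a trigonometric polynomial with $P(0)\ne0$. Choose a smooth $\chi$, equal to one near $0$ and supported in a small ball on which $P\ne0$. With $w=D^{1/m}$, define $\varphi$ and $\tilde\varphi$ by their symbols $\chi(w\xi)$ and $\chi(w\xi)/P(\xi)$ on $[-\pi,\pi]^2$. Integration by parts gives

$$\sum_k|k|\,|\varphi(k)|\le Cw,\qquad\|\nabla_2^j\tilde\varphi\|_1\le C_jw^{-j}.$$

Since $\nabla_1(\varphi*u)=\tilde\varphi*(a-\bar a)*u$, (3.2) yields

$$\|\nabla_1(\varphi*u)\|_1\le C(X(f^\star)+1)+Cw^{1-m}D\le C(X(f^\star)+w),$$

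where the term $Cw^{1-m}D$ is absent if $m=\infty$.

In each row, the maximum of $|\varphi*u|$ is at most its variation in that row. Thus $\sum_G|\varphi*u|\le CD(X(f^\star)+w)$. Finally, $\sum\varphi=1$ gives $\|u-\varphi*u\|_1\le Cw\|\nabla u\|_1\le CwD$. Adding the two bounds proves the lemma. □

### 3.2. Lower Bound.

The next lemma shows that a positive threshold causes an error of its own.

**Lemma 3.3.** *Let $f'$ be $f_w$ or $g$. There is $\kappa_1>0$ such that, for large $D$, the inequality $X(f')\le\kappa_1cD^2$ implies $\operatorname{bl}(f^\star)\ge\kappa cD^2$.*

*Proof.* We may assume $c>0$. Let $\Phi(k)=\Phi_0(k/D)$, where $\Phi_0$ is smooth, takes values in $[0,1]$, equals one near the origin and is supported in the interior of $K$. For $t=\varepsilon cD$ with $0<\varepsilon\le1$, the image $f''=(1-t\Phi)f'$ is feasible, and

$$a_i*f''=(1-t\Phi)\,a_i*f'+O(t/D).$$

The first formula in (2.5) gives

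$$F_c(f'')\le F_0(f')-t\sum_S\Phi\sum_{i\ge1}\omega_i|a_i*f'|+Ct^2/c .$$

Some $\mu_i\cdot e_2$ is nonzero. In each of $\asymp D$ central columns, the sum of $\Phi\,(a_i*f')$ is $\mu_i\cdot e_2+o(1)$, because $w=o(D)$. So the double sum is at least $\kappa D$. Fixing a small $\varepsilon$, we obtain $\kappa_1>0$ such that

$$F_c(f^\star)\le B+X(f')-2\kappa_1cD^2\le B-\kappa_1cD^2. \tag{3.3}$$

Now let $\zeta(y)$ equal one for $|y|\le\delta D$, vanish for $|y|\ge2\delta D$, and be linear in between. Use the second formula in (2.5) with $\sigma=s_i\omega_i\zeta(y)$. For large $D$, $\zeta=1$ on the support of $a_i*g$. Moreover $|\langle\zeta,a_i*u\rangle|\le C\|u\|_1/(\delta D)$, since $a_i$ sums to zero. Therefore

$$F_c(f^\star)\ge B-C\|u\|_1/(\delta D)-C\delta cD^2 .$$

Choose $\delta$ with $C\delta\le\kappa_1/2$ and compare with (3.3). This gives $\|u\|_1\ge\kappa cD^3$. □

We can now prove the main result of this section.

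**Theorem 3.4.** *Assume (2.1), $\omega_0=0$ and $0\le c\le1/D$, and let the edge be guided. For large $D$, every minimizer satisfies the following.*

*(i) If some $a_i*g$, $i\ge1$, takes both signs, then*

$$\operatorname{bl}(f^\star)\asymp D^{1/m}+cD^2 .$$

*This case occurs whenever $m<\infty$.*

*(ii) Otherwise $\kappa cD^2\le\operatorname{bl}(f^\star)\le C(1+cD^2)$. If $c=0$, then $f^\star=g$, and this holds for every $D$.*

*Proof.* By (2.8) and Lemma 3.1, $X(f^\star)\le C(D^{1/m}+cD^2)$. Lemma 3.2 then gives both upper bounds.

Suppose that no high-pass response changes sign. By (3.1), $E(g)=0$, and $a_i*g=0$ whenever $s_i=0$. In particular $m=\infty$. Lemma 3.3 with $f'=g$ gives the lower bound in (ii). If $c=0$, then $X(f^\star)=0$, so $a*u=0$ for a guiding filter $a$. As $u$ is finitely supported and $a\ne0$, it follows that $u=0$.

For the lower bound in (i), Lemmas 3.1 and 3.3 settle the case $cD^2\ge C_1D^{1/m}$, with $C_1$ large. In the remaining case $X(f^\star)\le C_2D^{1/m}$, and we must prove $\|u\|_1\ge\kappa D^{1+1/m}$.

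If $m=\infty$, the sign change gives $X(g)\ge\kappa D$. Since $X(g)-X(f^\star)\le C\|u\|_1$, the claim follows.

If $m<\infty$, take a filter $a$ of order exactly $m$ across the edge. Then $\bar a=\nabla^mq$ with $\sum q\ne0$. Let

$$\Psi(x,y)=\Phi_1(x/D)\,\Theta(y/v),\qquad v=\varepsilon D^{1/m},\quad0<\varepsilon\le1.$$

Here $\Phi_1\ge0$ is a nonzero smooth function with small support around $0$, and $\Theta$ is smooth, compactly supported and equal to $t^{m-1}$ near $0$. For large $D$, $\Psi$ is supported in $G$. Summation by parts gives $|\sum_yy^{m-1}(\bar a*H)(y)|=(m-1)!\,|\sum q|$. Hence

$$|\langle a*g,\Psi\rangle|\ge\kappa Dv^{1-m}=\kappa\varepsilon^{1-m}D^{1/m}.$$

On the other hand, $|\langle a*f^\star,\Psi\rangle|\le CX(f^\star)\le CC_2D^{1/m}$. Since $a-\bar a$ contains a factor $\nabla_1$, we also have

$$|\langle a*u,\Psi\rangle|\le C(D^{-1}+v^{-m})\|u\|_1\le Cv^{-m}\|u\|_1.$$

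For a small fixed $\varepsilon$, these three inequalities imply $\|u\|_1\ge\kappa Dv$. □

## 4. The Profile for Spline Framelets.

For the spline bank with $p\ge2$, a horizontal edge is guided and $m=2$. In this section we identify the restored image itself, and we allow the low-pass channel to be thresholded as in [1, Algorithm 1].

Let $n=e_2$ and $K=(-\frac12,\frac12]^2$, and let $D\to\infty$ through the integers. Then $G$ has $D$ rows and $D$ columns. Assume $cD^{3/2}\to0$, and give all high-pass filters of level $\ell$ the same weight $\omega^{(\ell)}$. Put

$$\alpha=\sqrt p\sum_{\ell=1}^L\omega^{(\ell)}2^{\ell-2},\qquad\beta=\binom p2^{1/2}\sum_{\ell=1}^L\omega^{(\ell)}4^{\ell-2},\qquad\gamma_D=\frac{\omega_0D}{2\alpha}. \tag{4.1}$$

By (2.6) and (2.7), $f^\star$ minimizes

$$J_D(f)=X(f)+\omega_0\sum_S\big(|a_0*f|-a_0*g\big)$$

up to an error $o(\sqrt D)$. We shall reduce this to a problem on the line.

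**Lemma 4.1.** *Let $0\le\gamma<1$. Among Lipschitz functions $U$ on $\mathbb R$, the functional*

$$J(U)=2\alpha\int\big(|U-H|+\gamma(U-H)\big)\,dt+2\beta\operatorname{Lip}(U)$$

*has the unique minimizer*

$$V_\gamma(t)=\min\Big\{1,\Big(\frac{1-\gamma}2+\frac t{W_\gamma}\Big)_+\Big\},\qquad W_\gamma=2\sqrt{\frac\beta{\alpha(1-\gamma^2)}}. \tag{4.2}$$

*For every minimizing sequence, $\|U-V_\gamma\|_{L^1}\to0$.*

*Proof.* Constant functions have $J=\infty$. Let $U(0)=v$ and $\operatorname{Lip}(U)=s>0$. The integrand is at least $(1+\gamma)(v-s|t|)_+$ for $t<0$, and at least $(1-\gamma)(1-v-st)_+$ for $t>0$. Hence

$$J(U)\ge\frac\alpha s\big[(1+\gamma)v_+^2+(1-\gamma)(1-v)_+^2\big]+2\beta s\ge\frac{\alpha(1-\gamma^2)}{2s}+2\beta s\ge2\sqrt{\alpha\beta(1-\gamma^2)}.$$

Equality holds exactly when $v=(1-\gamma)/2$, $s=1/W_\gamma$ and $U=V_\gamma$.

A minimizing sequence is uniformly Lipschitz and locally bounded. Both terms of $J$ are lower semicontinuous under locally uniform convergence. So the sequence converges locally uniformly to $V_\gamma$, and each term converges to its value at $V_\gamma$. The nonnegative integrands then converge in $L^1$ by Scheffé's lemma. They dominate $(1-\gamma)|U-H|$, so the tails of $U-H$ are uniformly small. □

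Let $\bar u(y)=D^{-1}\sum_xu(x,y)$ and $Z=D^{-1}\sum_G|u-\bar u|$.

**Lemma 4.2.** *There is a Lipschitz function $U$, of total variation at most $C$, such that $\sum_y|H(y)+\bar u(y)-U(y/\sqrt D)|\le C$ and*

$$X(f^\star)\ge2\alpha\|\bar u\|_1+\alpha Z+2\beta\sqrt D\operatorname{Lip}(U)-C. \tag{4.3}$$

*Proof.* We keep only the channels $(1,0)$ and $(0,2)$ of each level. Both have $s_i=0$.

The filter $b_{\ell,1}\otimes b_{\ell,0}$ annihilates $g$. By (2.3), its contribution to $X(f^\star)$ is $\alpha_\ell\|\nabla_1v_\ell\|_1$, where $\alpha_\ell$ is the $\ell$-th term of $\alpha$ and $v_\ell$ is a local average of $u$. Lemma 2.2 gives $\|v_\ell-u\|_1\le CD$. For a finitely supported row $v$, with mean $\bar v$ over the set $I$ of columns of $G$,

$$\|\nabla v\|_1\ge2\max|v|\ge2|\bar v|+D^{-1}\sum_I|v-\bar v|.$$

The second inequality holds because $v-\bar v$ has equal positive and negative mass on $I$. Apply this to each row of $v_\ell$ and then replace $v_\ell$ by $u$. The channels $(1,0)$ thus contribute at least $2\alpha\|\bar u\|_1+\alpha Z-C$.

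Next let $V=H+\bar u$, so that $\|\nabla V\|_1\le C$. Sum $(b_{\ell,0}\otimes b_{\ell,2})*f^\star$ along each row of $S$. The rows with $|y|\le R$ have $D+O(1)$ pixels, so

$$\sum_S|(b_{\ell,0}\otimes b_{\ell,2})*f^\star|\ge D\|b_{\ell,2}*V\|_1-C .$$

By (2.3), $\omega^{(\ell)}b_{\ell,2}*V=\beta_\ell\nabla^2V_\ell$, where $\beta_\ell$ is the $\ell$-th term of $\beta$ and $V_\ell$ is a local average of $V$. We have $\|V_\ell-V\|_1\le C$ and $\|\nabla^2V_\ell\|_1\ge2\max|\nabla V_\ell|$. Choose the level for which $\max|\nabla V_\ell|$ is smallest, and let $U$ interpolate $V_\ell(y)$ linearly at the points $y/\sqrt D$. The channels $(0,2)$ then contribute at least $2\beta\sqrt D\operatorname{Lip}(U)-C$. □

**Lemma 4.3.** *Let $\gamma_D$ be bounded and $W>0$ fixed. Sample a linear ramp from $0$ to $1$ of width $W\sqrt D$, and average it over $\eta=\lceil D^{1/4}\rceil$ consecutive pixels to obtain $\tilde V$. Suppose that $\tilde u=\tilde V-H$ is supported in the rows of $G$. Then some feasible $f$ satisfies*

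$$J_D(f)\le2\alpha\Big(\|\tilde u\|_1+\gamma_D\sum\tilde u\Big)+\frac{2\beta\sqrt D}W+o\big(\sqrt D+\|\tilde u\|_1\big).$$

*Proof.* Let $\Phi(x)$ be a trapezoid supported in $I$, rising from $0$ to $1$ over $\eta$ columns at each end. Take $f=g+\Phi\otimes\tilde u$. We have

$$\|\nabla\Phi\|_1=2,\qquad\|\nabla^2\Phi\|_1\le\frac C\eta,\qquad\|\nabla\tilde u\|_1\le2,$$

$$\|\nabla^2\tilde V\|_1\le\frac2{W\sqrt D},\qquad\|\nabla^3\tilde V\|_1\le\frac C{\eta\sqrt D}.$$

Using (2.3), we estimate the excess in each channel $(i,j)$.

- The channels $(1,0)$ contribute at most $2\alpha\|\tilde u\|_1$.
- The channels $(i,0)$ with $i\ge2$ contribute $O(\|\tilde u\|_1/\eta)$.
- The channels with $i,j\ge1$ contribute $O(1)$.
- The channels $(0,1)$ contribute nothing, since $f=(1-\Phi)\otimes H+\Phi\otimes\tilde V$ is nondecreasing in $y$.
- By the same formula for $f$, a channel $(0,j)$ with $j\ge2$ contributes at most $C\eta+\omega^{(\ell)}D\|b_{\ell,j}*\tilde V\|_1$. Together these give at most $2\beta\sqrt D/W+o(\sqrt D)$.

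Since $f\ge0$ and $a_0\ge0$, the low-pass term equals $\omega_0\sum\Phi\sum\tilde u$. This is $2\alpha\gamma_D(1+O(\eta/D))\sum\tilde u$. □

The two bounds now determine the limit.

**Theorem 4.4.** *Consider the spline bank of order $p\ge2$ with weights $\omega^{(\ell)}$, a horizontal edge and the $D\times D$ square hole. Assume that $cD^{3/2}\to0$, that $\omega_0$ is bounded, and that $\gamma_D\to\gamma\in[0,\infty]$.*

*(i) If $\gamma<1$, then with $V_\gamma$ and $W_\gamma$ as in (4.2),*

$$\sum_{(x,y)\in G}\big|f^\star(x,y)-V_\gamma(y/\sqrt D)\big|=o(D^{3/2}),\qquad\operatorname{bl}(f^\star)\sim\frac{1+\gamma^2}4W_\gamma\sqrt D .$$

*(ii) If $\gamma>1$, then $\sum_G|f^\star|=o(D^2)$.*

*Proof.* (i) Lemma 4.3 for the ramp $V_\gamma(y/\sqrt D)$ gives $J_D(f^\star)\le\sqrt D\,(J(V_\gamma)+o(1))$. The low-pass term of $J_D(f^\star)$ is at least $\omega_0\sum u=2\alpha\gamma_D\sum\bar u$. Together with (4.3), this first shows that $\|\bar u\|_1=O(\sqrt D)$, so we may replace $\gamma_D$ by $\gamma$.

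For a function $\phi$ of bounded variation, $\sum_y\phi(y/\sqrt D)$ and $\sqrt D\int\phi$ differ by at most its variation. Therefore

$$J(U)+\alpha Z/\sqrt D\le J(V_\gamma)+o(1).$$

By Lemma 4.1, $Z=o(\sqrt D)$ and $\|U-V_\gamma\|_{L^1}\to0$. This proves the first claim. The second follows from $\int|V_\gamma-H|=(1+\gamma^2)W_\gamma/4$.

(ii) By Lemma 2.2, $\sum_G|f^\star-a_0*f^\star|\le CD$. If $\gamma=\infty$, the bound $F_0(f^\star)\le CD$ gives $\sum_G|f^\star|\le CD/\omega_0+CD=o(D^2)$.

Let $1<\gamma<\infty$. In Lemma 4.3, take $W=1$ and place the ramp just below the top of the hole. Then $\tilde u\le0$ and $\|\tilde u\|_1=D/2+O(\sqrt D)$, so

$$J_D(f^\star)\le\alpha(1-\gamma)D+o(D).$$

On the other hand, $D\|\bar u\|_1\ge\sum_Gg-\sum_G|f^\star|$. Both $\sum_Gg$ and $\sum_Sa_0*g$ equal $D^2/2+O(D)$. Hence (4.3) gives

$$J_D(f^\star)\ge\alpha(1-\gamma_D)D+\frac{2\alpha(\gamma_D-1)}D\sum_G|f^\star|-C.$$

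Comparing the two bounds proves (ii). □

For example, take $p=2$, $L=4$, $\omega_0=0$ and the level weights $2^{-\ell/2}$ of [1]. Then $\alpha\approx3.62$ and $\beta\approx6.09$, and the ramp is about $2.6\sqrt D$ pixels wide. For $0<\gamma<1$, its midpoint moves into the bright side by $\gamma/2$ times its width. Any fixed $\omega_0>0$ falls under (ii).

## 5. Oblique Edges.

In this section the bank is the spline bank or the rotated spline bank, of any order $p\ge1$. We assume $\omega_0=0$, $n_1n_2\ne0$ and $cD^2\le1$. The slope need not be rational. Each nonzero $\mu_i$ is parallel to an axis, so $\mu_i\cdot n\ne0$ whenever $\mu_i\ne0$.

We first show that the excess controls monotonicity. Put $\partial_j=\operatorname{sgn}(n_j)\nabla_j$.

**Lemma 5.1.** *For every image $f$ and $j=1,2$, we have $(\partial_jf)_-\le CE(f)$ at each pixel.*

*Proof.* For either set of masks, $h_0,\dots,h_p$ is a basis of the sequences on $\{0,\dots,p\}$. The unit impulse is $h_0$ plus a combination of high-pass masks. The filter $\nabla$ is a positive multiple of $h_1$, plus, in the unrotated case, a combination of $h_2,\dots,h_p$, which have zero first moment. Hence $\nabla_1$ is a positive multiple of $h_1\otimes h_0$ plus a combination of level-one filters with $\mu_i=0$. The former has $s_i=\operatorname{sgn}n_1$, and the latter have $E_i(t)=\omega_i|t|$. This proves the case $j=1$, and $j=2$ is symmetric. □

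A direct comparison with a fan-shaped image gives only $X(f^\star)\le C\log D$, with the logarithm arising near the points where the edge enters the hole. A weighted comparison removes it in the interior.

**Lemma 5.2.** *There is $\delta>0$ such that $\sum_{|k|\le\delta D}E(f^\star)(k)\le C$ for large $D$.*

*Proof.* We divide the proof into three steps.

*Step 1. The fan and the weight.* Use the coordinates $t=k\cdot n$ and $z=k\cdot n^\perp$. The line $t=0$ meets $\partial(DK)$ at $z=z_-<0$ and $z=z_+>0$. Let $d=\min\{z-z_-,z_+-z\}$.

Fix a small $\theta\in(0,1)$ such that the rhombus $\{|t|<\theta d\}$ lies in $DK$, and $\theta|\mu_i\cdot n^\perp|\le|\mu_i\cdot n|/2$ for all $i$. By convexity, the two outer cones $\{|t|<-\theta d\}$ do not meet $DK$. Define

$$f_{\rm fan}=\begin{cases}\dfrac12+\dfrac t{2\theta d}&\text{in the rhombus},\\ g&\text{elsewhere},\end{cases}\qquad r=\max\{1,|t|,\theta|d|\},\qquad\psi=\Big(\frac r{C_0D}\Big)^\eta .$$

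Here $C_0$ is chosen so that $\psi\le1$ on $S$, and $\eta\in(0,1)$ will be small. In this proof, $C$ is independent of $\eta$ and $C_\eta$ may depend on it.

The function $r$ is comparable to one plus the distance to the nearer crossing point. For $k\in S$ and $|j|\le R$,

$$|f_{\rm fan}(k-j)-f_{\rm fan}(k)|\le C/r(k),\qquad|\psi(k-j)-\psi(k)|\le C\eta\,\psi(k)/r(k). \tag{5.1}$$

Dyadic summation gives $\sum_S\psi/r^2\le C_\eta$. It also gives $\sum\psi/r\le C_\eta$ when the sum runs over the pixels of $S$ within distance $R$ of any one line.

Write $f^\star=f^\flat+f^\sharp$, where $f^\flat$ is $f^\star$ clipped to $[0,1]$. Put $v=f_{\rm fan}-f^\star$ and $v^\flat=f_{\rm fan}-f^\flat$. The arrays $v$, $v^\flat$ and $f^\sharp$ are supported in $G$, and $|v^\flat|\le1$. Set

$$Y=\sum_S\psi E(f^\star),\qquad A_1=\sum\frac\psi r|f^\sharp|,\qquad A_2=\sum\frac\psi r|\nabla v| .$$

*Step 2. Comparison with $f^\star+\psi v$.* Since $a_i$ sums to zero for $i\ge1$,

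$$\begin{aligned}a_i*(f^\star+\psi v)={}&(1-\psi)\,a_i*f^\star+Q_i-f^\sharp\,(a_i*\psi)\\&+\sum_ja_i(j)\big(\psi(\cdot-j)-\psi\big)\big(v(\cdot-j)-v\big),\end{aligned}$$

where $Q_i=\psi\,(a_i*f_{\rm fan})+v^\flat(a_i*\psi)$. The image $f^\star+\psi v$ is feasible. By (2.8), (5.1) and the subadditivity of $E_i$,

$$Y\le C+\sum_S\sum_{i\ge1}E_i(Q_i)+C\eta(A_1+A_2). \tag{5.2}$$

We claim that the double sum is at most $C_\eta$. First consider the pixels with $r\le R+2$, and those within distance $R$ of one of the lines $t=\pm\theta(z-z_+)$, $t=\pm\theta(z-z_-)$ and $z=(z_-+z_+)/2$. There $|Q_i|\le C\psi/r$, which sums to at most $C_\eta$.

At every other pixel of $S$, the disc of radius $R$ lies in one half of the rhombus or in $\{|t|>\theta|d|\}$. Taylor's formula gives

$$Q_i=\mu_i\cdot\big(\psi\operatorname{grad}f_{\rm fan}+v^\flat\operatorname{grad}\psi\big)+O(\psi/r^2).$$

In the rhombus, $\operatorname{grad}f_{\rm fan}=(n\pm(t/d)n^\perp)/(2r)$. Thus $s_i\mu_i\cdot\operatorname{grad}f_{\rm fan}\ge|\mu_i\cdot n|/(4r)$, whereas $|\operatorname{grad}\psi|\le\eta\psi/r$.

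In $\{|t|>\theta|d|\}$, the fan is locally constant, $r=|t|$, and $v^\flat=g-f^\flat$ is zero or has the sign of $t$. So $v^\flat\operatorname{grad}\psi$ is a nonnegative multiple of $n$.

In both regions, for small $\eta$, the leading term of $Q_i$ is zero or has sign $s_i$. Hence $E_i(Q_i)\le C\psi/r^2$, and the claim follows.

*Step 3. Absorbing the errors.* For a finitely supported $\phi$ and a positive weight $\chi$, the identity $|s|=s+2s_-$ and summation by parts give

$$\sum\chi|\partial_j\phi|\le\sum_k|\phi(k)|\,|\chi(k+e_j)-\chi(k)|+2\sum\chi\,(\partial_j\phi)_- . \tag{5.3}$$

We also need Hardy's inequality

$$\sum|\phi|/r\le C\|\nabla\phi\|_1. \tag{5.4}$$

For the indicator of a finite set $M$, it follows from $\sum_M1/r\le C|M|^{1/2}$ and the isoperimetric inequality in $\mathbb Z^2$. The general case follows by integrating over the level sets of $|\phi|$.

The array $f^\sharp$ is a nondecreasing 1-Lipschitz function of $f^\star$, so $(\partial_jf^\sharp)_-\le(\partial_jf^\star)_-$. Lemma 5.1 and (5.3) with $\chi=\psi$ give

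$$\sum\psi|\nabla f^\sharp|\le C\eta A_1+CY.$$

Applying (5.4) to $\psi f^\sharp$, we obtain $A_1\le C\eta A_1+CY$. So $A_1\le CY$ for small $\eta$.

Next apply (5.3) with $\phi=-v$ and $\chi=\psi/r$. On $S$ we have $|v|\le1+|f^\sharp|$ and $(\partial_j\phi)_-\le CE(f^\star)+C/r$. The differences of $\chi$ are $O(\psi/r^2)$. Therefore $A_2\le C_\eta+CA_1+CY$.

Now (5.2) reads $Y\le C_\eta+C\eta Y$. Fixing a small $\eta$ gives $Y\le C$. For small $\delta$, the disc $|k|\le\delta D$ lies in $G$, and $\psi\ge\kappa$ on it. This proves the lemma. □

A bounded interior excess forces the edge to spread over a fixed fraction of the hole.

**Theorem 5.3.** *For the spline bank or the rotated spline bank of any order, assume $\omega_0=0$, $n_1n_2\ne0$ and $0\le c\le D^{-2}$. Then $\operatorname{bl}(f^\star)\asymp D$ for large $D$.*

*Proof.* The upper bound is in Lemma 2.2. For the lower bound, let $a=h_1\otimes h_1$, or $\tilde h_1\otimes\tilde h_1$ in the rotated case. Its moment vector is zero, and on smooth functions it acts to leading order as $\kappa'\partial_x\partial_y$, with $\kappa'>0$.

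In the coordinates $(z,t)$, let $\Psi_0=\Phi_1(z)\Theta(t/\varepsilon)$ with $0<\varepsilon\le1$. Here $\Phi_1$ and $\Theta$ are smooth and supported in $(-\delta/2,\delta/2)$, with $\int\Phi_1=1$ and $\Theta'(0)=1$. Put $\Psi(k)=\Psi_0(k/D)$. Lemma 5.2 gives $|\langle a*f^\star,\Psi\rangle|\le C_3$, with $C_3$ independent of $\varepsilon$.

Moving the filter onto $\Psi$ produces a Riemann sum, and

$$\langle a*g,\Psi\rangle\longrightarrow\kappa'\int_{t>0}\partial_x\partial_y\Psi_0=-\frac{\kappa'n_1n_2}\varepsilon\qquad(D\to\infty),$$

because the terms containing a $z$-derivative integrate to zero. Fix $\varepsilon$ so that the modulus of this limit exceeds $C_3+2$. Then, for large $D$,

$$1\le|\langle a*u,\Psi\rangle|\le CD^{-2}\|u\|_1.\qquad\square$$

## 6. Remarks on the Choice of Masks.

We now apply Theorem 3.4 to compare framelet systems with the same refinable function.

### 6.1. Exact Continuation with Spline Framelets.

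The square-root blur of Section 4 can be removed without changing the spline space or the redundancy.

**Corollary 6.1.** *Use the rotated spline bank of any order and any number of levels, with $\omega_0=0$, and let the edge be horizontal or vertical. If $c=0$, then $f^\star=g$ for every $D$. If $0<c\le1/D$, then $\operatorname{bl}(f^\star)\asymp cD^2$ for large $D$.*

*Proof.* We treat $n=e_2$; the other cases are the same. The filter $\tilde h_1\otimes h_0$ is guiding. By Lemma 2.1, every univariate high-pass filter of the rotated bank, at every level, is $\nabla$ convolved with a nonnegative filter. So all responses $a_i*g$ are nonnegative. Theorem 3.4(ii) gives exact recovery and the lower bound.

As in the proof of Lemma 5.1, $\nabla_1$ is a combination of filters $\tilde h_i\otimes\tilde h_j$ with $i\ge1$. These annihilate $g$, and their signs $s_i$ are zero. Since $X(g)=0$, (2.8) gives $\|\nabla_1u\|_1\le CX(f^\star)\le CcD^2$. Finally, $\|u\|_1\le CD\|\nabla_1u\|_1$. □

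### 6.2. Vanishing Moments and Redundancy.

Every exponent in Theorem 3.4(i) with finite $m$ occurs. Given $2\le m\le p$, keep $h_m$, and mix the other high-pass masks in (2.2) by an orthogonal matrix whose column belonging to $h_1$ has no zero entry. Each mixed mask has exactly one vanishing moment. The resulting tensor product bank has orders $1$, $m$ and $\infty$ across a horizontal edge.

Thus, at $c=0$, orthogonal changes of the four piecewise cubic masks give blur widths of order $D^{1/2}$, $D^{1/3}$ and $D^{1/4}$, as well as exact recovery. The analysis operators of these systems differ only by an orthogonal factor on the left. Redundancy, which is emphasized in [1, Section 5.3], therefore does not determine how an edge is continued.

### 6.3. Relation to Directional Framelets.

Linear combinations of high-pass masks were used in [12] to build a directional Haar framelet whose high-pass filters have two taps. This was extended to box splines in [8]. A two-tap difference never changes sign on a straight step. Hence Theorem 3.4(ii) shows that, at $c=0$ and $\omega_0=0$, the one-level directional Haar framelet recovers edges exactly in each of its four directions. By Theorem 5.3, the tensor product Haar system blurs the two diagonal directions over a width of order $D$.

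## 7. Conclusions and Perspectives.

We have determined the blur left by framelet-based inpainting when a straight edge crosses a large convex hole and the thresholds are small. In a guided direction it is governed by the signs of the step responses, the first order of vanishing above one, and the threshold level. For the standard spline framelets in a square hole, we also found the limiting profile and the critical low-pass weight.

Several cases remain open. We make no claim for $c>1/D$, for oblique edges with $c>D^{-2}$, or at the critical value $\gamma=1$. We have not classified the unguided directions of a general nonseparable bank. Curved edges and noisy data are the natural next cases to study.
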